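\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A_h}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\lv}{\mathbf l}
\newcommand{\rv}{\mathbf r}

\title{\bf Boundary controllability of a Timoshenko beam with power-law degeneracy in the Euler--Bernoulli limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Timoshenko beam of slenderness $h$ whose shear and bending stiffnesses both vanish like $x^\mu$, $0<\mu<2$, at one end, and which is controlled at the other. The ratio $\kappa$ of the two wave speeds is less than one, and time is measured on the Euler--Bernoulli scale. The cost of stopping the beam is the time integral of its energy, minimized over controls and control times, for the worst state of unit energy. Suppose that $\mu$ is not of the form $2-1/n$ and that $\kappa$ avoids an exceptional set, which is finite in $(0,\kappa_0]$ for each $\kappa_0<1$. We prove that this cost is then of exact order $\max\{1,h^{-2(\mu-1)/(2-\mu)}\}$. In all remaining cases it grows faster than every power of $1/h$. Thus, apart from the exceptional ratios, the beam is uniformly controllable in this sense if and only if the degeneracy is weak. The lower bounds hold for every actuator and feedback law acting at the undamaged end. The obstruction is a family of waves that are trapped in the damaged zone.
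\end{abstract}

\section{Introduction}

Beams that are controlled in practice are slender, and their controllers are often designed with the Euler--Bernoulli model. One therefore wants to know which control properties of the Timoshenko model survive as the thickness tends to zero. For damaged beams, Leugering, Wang and Zhang \cite{LWZ} proved exact controllability and exponential stabilizability with degeneracy exponents below $2$. They point out that their analysis does not reach the Euler--Bernoulli beam. Their results also require the ratio of the length to the radius of gyration to be less than one, whereas this ratio is large for a slender beam.

We examine the thin limit for the model case of \cite{LWZ}, in which both moduli are multiplied by the damage profile $a(x)=x^\mu$. Let the length be $1$, let $h$ be the radius of gyration, and let $\kappa^2$ be the ratio of the effective shear modulus to Young's modulus. On the time scale of the flexural vibrations, the deflection $w$ and the rotation $\psi$ satisfy
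\begin{equation}\label{sys}
\begin{aligned}
&w_{tt}-h^{-2}\big(a(w_x+\psi)\big)_x=0,\\
&h^2\psi_{tt}-\kappa^{-2}(a\psi_x)_x+h^{-2}a(w_x+\psi)=0,\qquad 0<x<1,\\
&w=\psi=0\ \text{ if }\mu<1,\qquad a(w_x+\psi)=a\psi_x=0\ \text{ if }\mu\ge1,\qquad\text{at }x=0,\\
&h^{-2}(w_x+\psi)=f_1(t),\qquad \kappa^{-2}\psi_x=f_2(t),\qquad\text{at }x=1 .
\end{aligned}
\end{equation}
The degeneracy is called weak if $\mu<1$ and strong if $\mu\ge1$. The formal limit as $h\to0$ is $w_{tt}+\kappa^{-2}(aw_{xx})_{xx}=0$. The energy is
\[
E(t)=\frac12\int_0^1\Big(|w_t|^2+h^2|\psi_t|^2+h^{-2}a|w_x+\psi|^2+\kappa^{-2}a|\psi_x|^2\Big)dx .
\]
The norm of a boundary control depends on how the actuator is scaled with $h$. To obtain a property of the beam itself, we charge for the state and leave the controls free, as in the theory of cheap control \cite{KS}:
\begin{equation}\label{cost}
\mathcal C_h(T):=\sup_{E(0)=1}\ \inf\Big\{\int_0^TE(t)\,dt\ :\ f_1,f_2\in L^2(0,T),\ E(T)=0\Big\}.
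\end{equation}

Our main result, Theorem \ref{main}, holds for $0<\mu<2$ and $0<\kappa<1$. If $\mu\notin\{2-1/n:n\ge1\}$ and $\kappa$ lies outside an exceptional set $\Sigma_\mu$, then
\[
\inf_{T>0}\mathcal C_h(T)\asymp\tau_h:=\max\big\{1,\ h^{-2(\mu-1)/(2-\mu)}\big\},
\]
and this order is attained in a time comparable to $\tau_h$. For these $\mu$, the set $\Sigma_\mu$ is finite in $(0,\kappa_0]$ for every $\kappa_0<1$. If $\mu=1,\frac32,\frac53,\dots$, or if $\kappa\in\Sigma_\mu$, the cost grows faster than every power of $1/h$. The critical exponent of the thin limit is therefore $1$, and not $2$. We make no uniform claim about the norms of the controls.

The mechanism is as follows. The upper, or thickness-shear, branch of the Timoshenko system propagates only above the local cut-off frequency $\sqrt{a(x)}/h^2$. Damage lowers this frequency, so some waves are confined near $x=0$. They communicate with $x=1$ by turning into flexural waves, and the main source of this conversion is the singularity of $a$. A round trip lasts a time of order $h$ and converts an amplitude of order $h^{\mu/(2-\mu)}$, which explains $\tau_h$. When $\mu=2-1/n$, a symmetry cancels the conversion to all orders.

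Boundary control of the uniform Timoshenko beam goes back to \cite{KR}. The exponent $2$ is critical for degenerate strings \cite{ACL,Gu}. Degenerate Euler--Bernoulli beams, with closely related conditions at $x=0$, are controllable for all $\mu<2$ \cite{CF}. For constant coefficients, the limit of large shear stiffness is treated in \cite{LL,AZ}. Trapping near cut-off frequencies is known in non-uniform elastic waveguides \cite{KRT,Po}. We know of no earlier result on the thin limit for the control of degenerate beams. Our first multiplier modifies those of \cite{ACL,LWZ}. The formal diagonalization in Section \ref{conv} is classical \cite{Wa}, and the passage from frequency to time follows \cite{BZ,Mi}.

Section \ref{prel} fixes the setting and reduces the problem to an ordinary differential system. Section \ref{mult} bounds the energy by the state near the degenerate end. Section \ref{conv} analyzes the conversion of waves at that end. Sections \ref{obs}, \ref{ctrl} and \ref{stab} deal with observability, controllability and stabilizability.

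\section{Assumptions and preliminaries}\label{prel}

Throughout, $0<\mu<2$, $0<\kappa<1$, $0<h\le1$, and
\[
p:=\frac{\mu}{2-\mu},\qquad \nu:=\frac p2,\qquad d:=p+1 .
\]
Thus $p<1$ means weak degeneracy, and $\tau_h=\max\{1,h^{1-p}\}$. Moreover, $p$ is an odd integer exactly when $\mu=2-1/n$. Unless stated otherwise, constants may depend on $\mu$, $\kappa$ and the order of an expansion, but not on $h$ or on the frequency.

\subsection{Energy space and well-posedness}
We use the complex-valued variables
\[
U=(v,q,\omega,m):=\big(w_t,\ h^{-1}a(w_x+\psi),\ h\psi_t,\ \kappa^{-2}a\psi_x\big).
\]
They belong to the Hilbert space $\HH$ with norm
\[
\|U\|^2=\int_0^1\big(|v|^2+|q|^2/a+|\omega|^2+\kappa^2|m|^2/a\big)dx=2E .
\]
For $\mu\ge1$ they determine $(w,\psi)$ up to a rigid displacement. The equations become $U_t=\A U$, where
\[
\A U:=h^{-1}\big(q',\ a(v'+\omega/h),\ m'-q/h,\ \kappa^{-2}a\omega'\big).
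\]
Let $\D$ be the set of locally absolutely continuous $U\in\HH$ with $\A U\in\HH$ such that $v(0)=\omega(0)=0$ if $\mu<1$, and $q(0)=m(0)=0$ if $\mu\ge1$. Put
\[
\D_0:=\{U\in\D:\ U(1)=0\},\qquad \D_1:=\{U\in\D:\ q(1)=m(1)=0\}.
\]
On $\D_1$ the operator $\A$ is skew-adjoint, since its two off-diagonal blocks are a closed operator and minus its adjoint. For fixed $h$, the usual multiplier supported near $x=1$ shows that the traces at $x=1$ are admissible observations. Hence \eqref{sys} has a unique solution $U\in C([0,T];\HH)$ for $L^2$ controls \cite[Chapter 4]{TW}. It satisfies
\begin{equation}\label{transp}
\langle U,V\rangle\Big|_0^T=\int_0^T\langle U,V_t-\A V\rangle\,dt+\int_0^T\big(f_1\bar v_V+h^{-1}f_2\bar\omega_V\big)(t,1)\,dt
\end{equation}
for all $V\in C^1([0,T];\HH)\cap C([0,T];\D_1)$. We shall see that the cost \eqref{cost} is governed by
\[
M_h:=\sup\Big\{\frac{\|U\|}{\|(\A-i\sigma)U\|}:\ \sigma\in\mathbb R,\ 0\ne U\in\D_0\Big\}.
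\]

\subsection{The system at a fixed frequency}
Let $F=(\A-i\sigma)U$. By conjugation it suffices to consider $\sigma\ge0$. For $\sigma>0$ put
\[
L:=dh\sigma,\qquad s:=Lx^{1/d},\qquad Y=(y_1,z_1,y_2,z_2):=\big(-ia^{1/4}v,\ a^{-1/4}q,\ -ia^{1/4}\omega,\ \kappa a^{-1/4}m\big).
\]
The equation $F=(\A-i\sigma)U$ turns into
\begin{equation}\label{Y}
\begin{aligned}
y_1'&=\tfrac\nu s y_1+z_1-cy_2+G_1,& z_1'&=-\tfrac\nu s z_1-y_1+G_2,\\
y_2'&=\tfrac\nu s y_2+\kappa z_2+\kappa G_3,& z_2'&=-\tfrac\nu s z_2-\kappa y_2+\kappa cz_1+\kappa G_4 ,
\end{aligned}
\end{equation}
where
\begin{equation}\label{scale}
c(s)=gs^p=(s/R)^p,\qquad g=R^{-p}=\frac{d}{hL^{d}},\qquad \frac{\|U\|}{\|F\|}=\frac{\|Y\|}{\sigma\|G\|}.
\end{equation}
Here $\|Y\|$ and $\|G\|$ are unweighted $L^2$ norms in $s$. In the original variable, $c=\sqrt a/(h^2\sigma)$, so $s=R$ is the cut-off point. If $U\in\D_0$, we extend $Y$ and $G$ by zero to $s>L$. The coefficients of \eqref{Y} are real, so we may take $Y$ and $G$ real.

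We call $Y$ \emph{regular} if $Y\in L^2(0,1)$ and, as $s\to0$, we have $s^{-\nu}y_j\to0$ if $p<1$ and $s^\nu z_j\to0$ if $p\ge1$. A \emph{bound state} is a non-zero regular solution on $(0,\infty)$, with $G=0$, that decays faster than every power of $s$. We define
\[
\Sigma_\mu:=\{\kappa\in(0,1):\ \text{a bound state exists for some }g>0\}.
\]

To resolve the weak coupling for small $g$, we also use $W:=(y_1/g,z_1/g,y_2,\kappa z_2)$. With $b:=\kappa^2g^2$ and $\Gamma:=(G_1/g,G_2/g,\kappa G_3,\kappa^2G_4)$, it solves
\begin{equation}\label{W}
\begin{aligned}
W_1'&=\tfrac\nu sW_1+W_2-s^pW_3+\Gamma_1,& W_2'&=-\tfrac\nu sW_2-W_1+\Gamma_2,\\
W_3'&=\tfrac\nu sW_3+W_4+\Gamma_3,& W_4'&=-\tfrac\nu sW_4-\kappa^2W_3+bs^pW_2+\Gamma_4 .
\end{aligned}
\end{equation}
This system also makes sense for $b=0$ and for $\kappa=0$. Its first line gives, for $s\ge1$,
\begin{equation}\label{first}
|(W_1,W_2)(s)|\le s^\nu\Big(|W(1)|+\int_1^s\big(r^p|W_3|+|(\Gamma_1,\Gamma_2)|\big)dr\Big).
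\end{equation}

\begin{lemma}\label{tip}
The regular solutions of the homogeneous system \eqref{Y} form a plane, which has a local basis depending analytically on the parameters. Uniformly for bounded parameters, every regular solution satisfies
\[
\|Y\|_{L^2(0,1)}\lesssim|Y(1)|+\|G\|_{L^2(0,1)},
\]
and $Y(1)$ is within $O(\|G\|_{L^2(0,1)})$ of the value of a regular homogeneous solution. The same holds for \eqref{W}. For regular solutions $Y,\tilde Y$, the quantities $s|Y|^2$ and $y_i\tilde z_j$ tend to $0$ as $s\to0$.
\end{lemma}

\begin{proof}
Both systems have the form $(s^{-\nu}y)'=s^{-\nu}f$, $(s^\nu z)'=s^\nu\tilde f$. Here $(f,\tilde f)$ is a bounded matrix applied to $(y,z)$, plus the source. Regularity means that, for some $\eta\in\mathbb R^2$,
\begin{align*}
y&=\int_0^s(s/r)^\nu f\,dr,& z&=\eta s^{-\nu}+\int_0^s(r/s)^\nu\tilde f\,dr&&(p<1),\\
y&=\eta s^\nu-\int_s^\delta(s/r)^\nu f\,dr,& z&=\int_0^s(r/s)^\nu\tilde f\,dr&&(p\ge1).
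\end{align*}
These integral operators have Hilbert--Schmidt norm $O(\delta)$ on $L^2(0,\delta)$. For small $\delta$, a Neumann series gives the solution as a bounded linear function of $\eta$ and the source, analytic in the parameters. We continue it to $s=1$ by Gronwall's inequality. For zero source, $\eta\mapsto Y(1)$ is injective, and the estimates follow. The limits follow from the formulas and the Cauchy--Schwarz inequality.
\end{proof}

\section{Multiplier identities}\label{mult}

\subsection{A multiplier that is uniform in the thickness}

\begin{proposition}\label{virial}
There are $r_0\in(0,1]$, $c_*\ge2$ and $C$, depending only on $\mu$, such that every $U\in\D_0$ satisfies:
\begin{enumerate}
\item[(i)] $\|U\|\le C\|F\|$, if $\sigma=0$ or $\kappa R\le r_0$;
\item[(ii)] $\|Y\|\le C\sigma\|G\|+C\|Y\|_{L^2(0,R_*)}$ for all $\sigma>0$, where $R_*:=c_*^{1/p}R$.
\end{enumerate}
\end{proposition}

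\begin{proof}
For $V\in\HH$ define $\psi_V,w_V$ by $\psi_V'=\kappa^2m_V/a$ and $w_V'=hq_V/a-\psi_V$. We let them vanish at $x=0$ if $\mu<1$, and at $x=1$ if $\mu\ge1$. Since $\mu<2$, the $L^2$ norms of $w_V$, $\psi_V$, $xw_V'$ and $x\psi_V'$ are at most $C\|V\|$. So the form
\[
\mathcal G(U,V):=\int_0^1\Big[\big(xw_V'+\tfrac\mu4w_V\big)\bar v+h\big(x\psi_V'+(1+\tfrac\mu4)\psi_V\big)\bar\omega\Big]dx
\]
is bounded uniformly in $h$ and $\kappa$. For $U\in\D_0$ we have $w_{\A U}=v$ and $\psi_{\A U}=\omega/h$. On integrating by parts, the terms with a factor $1/h$ cancel, and
\begin{multline*}
\operatorname{Re}\big[\mathcal G(\A U,U)+\mathcal G(U,\A U)\big]\\
=\tfrac{2+\mu}4\|\omega\|^2-\tfrac{2-\mu}4\big(\|v\|^2+\|q/\sqrt a\|^2\big)-\tfrac{6-\mu}4\|\kappa m/\sqrt a\|^2 .
\end{multline*}
There are no boundary terms at $x=0$. For $\mu<1$, this is because $q,m$ are bounded and $v,\omega,w_U,\psi_U$ vanish there. For $\mu\ge1$, we have $q,m=O(x^{1/2})$ and the other four functions are $o(x^{-1/2})$. Substitute $\A U=i\sigma U+F$. The terms with $\sigma$ cancel, and we obtain
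\begin{equation}\label{vir}
\|U\|\le C\|F\|+C\|\omega\| .
\end{equation}

It remains to estimate $\omega$, extended by zero to $x>1$. On an interval $I$ of length $\delta$, test $\omega=h(v'+\omega/h)-hv'$ against a bump function and apply Poincar\'e's inequality:
\[
\|\omega\|_I\le C\big(h\delta^{-1}\|v\|_I+h\|v'+\omega/h\|_I+\delta\|\omega'\|_I\big).
\]
Both $\|\sqrt a(v'+\omega/h)\|$ and $\kappa^{-1}\|\sqrt a\omega'\|$ are at most $h\|\A U\|\le h\sigma\|U\|+h\|F\|$. Take $\delta=Nh/\kappa$ with $N\ge1$. Summing over intervals gives, for $x_0\ge\delta$,
\begin{equation}\label{rot}
\|\omega\|_{L^2(x_0,\infty)}\le CN^{-1}\|U\|+CNh^2x_0^{-\mu/2}\big(\sigma\|U\|+\|F\|\big).
\end{equation}
Also $\|\omega\|_{L^2(0,\delta)}\le C\|\omega\|_{L^2(\delta,2\delta)}+C\delta^{1-\mu/2}\|\sqrt a\omega'\|$. So for $x_0=\delta$, the right side of \eqref{rot} bounds all of $\|\omega\|$.

Fix $N$ so large that the first term of \eqref{rot} can be absorbed in \eqref{vir}. The coefficient of $\|F\|$ is bounded. The factor $h^2\sigma x_0^{-\mu/2}$ is the value of $1/c$ at $x_0$, so its term is absorbed when $c\ge c_*$ there, with $c_*$ large. At $x=\delta$ we have $c=(dN/\kappa R)^{\mu/2}$. If this is at least $c_*$, or if $\sigma=0$, we take $x_0=\delta$ and get (i). Otherwise we take for $x_0$ the point where $c=c_*$, and get (ii).
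\end{proof}

\subsection{Sidewise energy inequalities}
For a real solution of \eqref{Y}, put
\[
P_\pm:=\kappa^{-1}y_2z_2\pm y_1z_1,\qquad H:=|Y|^2-2cz_1y_2+\frac psP_+ .
\]
Direct differentiation gives, for $G=0$,
\begin{equation}\label{H}
H'=-2c'z_1y_2-\frac p{s^2}P_+,\qquad P_-'=2(y_1^2+z_2^2)-H+\frac psP_+ .
\end{equation}
For $s\ge1$, a source adds $O((1+c)|Y||G|)$ to these expressions. We set $s_0:=2(p+3)/\kappa$, and define $s_1,s_2$ by $c(s_1)=\frac14$ and $c(s_2)=\frac12$.

\begin{lemma}\label{side}
The following hold with $C$ depending only on $\mu$.
\begin{enumerate}
\item[(i)] If $s,s'\in[s_0,s_2]$, then $|Y(s)|\le C|Y(s')|+C\big|\int_s^{s'}|G|\big|$. If $C$ may depend on $\kappa$, this holds for $s,s'\in[1,s_2]$.
\item[(ii)] If $G=0$, $R\ge r_0$ and $Y\to0$ at infinity, then $\int_s^\infty r^{-p-2}|Y|^2dr\le C|Y(s)|^2$ for all $s\ge s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
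For $s\ge s_0$ we have $(p+3)|P_+|/s\le\frac14|Y|^2$. On $[s_0,s_2]$ this gives $\frac14|Y|^2\le H\le2|Y|^2$. Then \eqref{H} gives
\[
|H'|\le C(c'+\kappa^{-1}s^{-2})H+C\sqrt H|G| ,
\]
and (i) follows from Gronwall's inequality. On $[1,s_0]$ we apply that inequality directly to \eqref{Y}.

Now let $\Phi:=H/(c+\frac12)$, so that $|\Phi|\le C|Y|^2$. Since $c'=pc/s$,
\[
\Phi'=-\frac{c'}{(c+\frac12)^2}\Big[|Y|^2+z_1y_2+\Big(p+\frac{c+\frac12}{c}\Big)\frac{P_+}s\Big]+O(|Y||G|).
\]
Therefore
\begin{equation}\label{Phi}
\Phi'\le-\frac{c'|Y|^2}{4(c+\frac12)^2}+C|Y||G|\qquad\text{for }s\ge\max\{s_0,s_1\}.
\end{equation}
In this range the weight of $|Y|^2$ is at least $C^{-1}s^{-p-1}$, if $R\ge r_0$. Integrating to infinity, and using (i) below $s_1$, we obtain (ii).
\end{proof}

\begin{proposition}\label{apriori}
If $U\in\D_0$ and $R\ge r_0$, then $\|Y\|\lesssim\sqrt R\,|Y(1)|+(R+\sigma)\|G\|$.
\end{proposition}

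\begin{proof}
For bounded $R$, this follows from Proposition \ref{virial}(ii), Lemma \ref{tip} and Gronwall's inequality. Let $R$ be large. Choose a non-increasing $\chi$, equal to $1$ on $(0,R_*]$ and to $0$ beyond $2R_*$, with $|\chi^{(j)}|\lesssim R^{-j}$. By \eqref{H} and \eqref{Phi}, on $[s_1,2R_*]$,
\[
\Big(\chi\Phi+\frac{\chi'P_-}{c+\frac12}\Big)'\le-\frac{\chi c'|Y|^2}{4(c+\frac12)^2}+CR^{-2}|Y|^2+C|Y||G| .
\]
We dropped the non-positive term $2\chi'(y_1^2+z_2^2)/(c+\frac12)$. Integrate this inequality, and use Lemmas \ref{tip} and \ref{side}(i) on $(0,s_1]$. This gives
\[
\|Y\|^2_{L^2(0,R_*)}\lesssim R|Y(1)|^2+R^2\|G\|^2+R^{-1}\|Y\|^2+R\|Y\|\|G\| .
\]
Insert this in Proposition \ref{virial}(ii) and absorb the terms with $\|Y\|$.
\end{proof}

\section{Conversion of waves at the degenerate end}\label{conv}

\subsection{The flexural amplitude}
For $s\ge1$ put $k:=(1+bs^{2p})^{1/4}$, $\theta:=k^{-2}\in(0,1]$, $\epsilon:=1/(sk)$, and
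\[
X:=\big(W_2,\ -W_1/k,\ s^pW_3/k^2,\ s^pW_4/k^3\big).
\]
Define $\hat G$ from $\Gamma$ in the same way, so that $|\hat G|\le|G|/g$. Then
\begin{equation}\label{X}
X'=k(B+\epsilon D)X+\hat G,\qquad
B(\theta)=\begin{pmatrix}0&1&0&0\\-\theta&0&1&0\\0&0&0&1\\1-\theta^2&0&-\kappa^2\theta&0\end{pmatrix},
\end{equation}
where $D=\nu\operatorname{diag}(-1,1,3,1)-\nu(1-\theta^2)\operatorname{diag}(0,1,2,3)$.

Let $\xi^2$ be the larger root of $(\xi^2-\theta)(\xi^2-\kappa^2\theta)=1-\theta^2$, with $\xi>0$. For all $(\theta,\kappa)\in[0,1]\times[0,1)$, the number $i\xi$ is a \emph{simple} eigenvalue of $B$. It describes the flexural branch, which has no turning point. Its right eigenvector is
\[
\rv=\big(1,\ i\xi,\ \theta-\xi^2,\ i\xi(\theta-\xi^2)\big).
\]
Let $\lv_0$ be the left eigenvector with $\lv_0\rv=1$. Its first two entries are a non-zero multiple of $(i\xi,1)$.

We have $sk'/k=\nu(1-\theta^2)$ and $s\theta'=-p\theta(1-\theta^2)$. Hence $(\epsilon^jf(\theta))'=k\epsilon^{j+1}\partial_jf$, where
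\[
\partial_jf:=-p\theta(1-\theta^2)f_\theta-j\big(1+\nu(1-\theta^2)\big)f .
\]
Put $\Lambda_0=i\xi$. For $j\ge1$, define row vectors $\lv_j$ and scalars $\Lambda_j$ by
\begin{equation}\label{rec}
\lv_j(B-i\xi)-\Lambda_j\lv_0=\sum_{0<n<j}\Lambda_n\lv_{j-n}-\lv_{j-1}D-\partial_{j-1}\lv_{j-1},\qquad\lv_j\rv=0 .
\end{equation}
Since the eigenvalue is simple, they are uniquely determined and real-analytic on $[0,1]\times[0,1)$. For an integer $J\ge1$ put
\[
\lv:=\sum_{j\le J}\epsilon^j\lv_j,\qquad\Lambda:=\sum_{j\le J}\epsilon^j\Lambda_j,\qquad\Theta(s):=\int_1^sk\Lambda\,dr,\qquad\alpha:=e^{-\Theta}\,\lv X .
\]
We call $\alpha$ the \emph{flexural amplitude} of the solution.

\begin{lemma}\label{amp}
Uniformly for bounded $b$ and $\kappa\le\kappa_0<1$, we have $|e^{-\Theta}|\asymp k^{1/2}$ and
\begin{equation}\label{alpha}
|\alpha'|\lesssim s^{-J-1}|X|+k^{1/2}|\hat G| .
\end{equation}
\end{lemma}

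\begin{proof}
By \eqref{rec}, $\lv'+k\lv(B+\epsilon D)-k\Lambda\lv=O(k\epsilon^{J+1})$. So it suffices to estimate $\Theta$. We have $\operatorname{Re}(k\Lambda)=\operatorname{Re}\Lambda_1/s+O(s^{-2})$ and $\Lambda_1=(\lv_0D+\partial_0\lv_0)\rv$.

At $\theta=1$, $\rv=(1,i,0,0)$ and $\lv_0$ begins with $\frac12(1,-i)$, so $\Lambda_1=0$. At $\theta=0$, $\lv_0=\frac14\bar\rv$ and $\Lambda_1=\frac14\operatorname{tr}D=-\nu/2$. Hence $\Lambda_1=-\frac\nu2(1-\theta^2)+O(\theta(1-\theta^2))$, that is,
\[
\frac{\Lambda_1}s=-\frac{k'}{2k}+O(|\theta'|).
\]
Integration gives $\operatorname{Re}\Theta=-\frac12\log k+O(1)$.
\end{proof}

The next two lemmas describe the real homogeneous solutions that carry no flexural wave.

\begin{lemma}\label{decay}
Let $b>0$.
\begin{enumerate}
\item[(i)] There is an exponentially decaying real solution $X^\infty\neq0$, which locally depends analytically on $(\kappa,b)$. There is $\epsilon_0>0$ such that, if $\theta+\epsilon\le\epsilon_0$ at $s^*$, then $X_3^\infty X_4^\infty<0$ at $s^*$ and
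\[
|X^\infty(s)|\lesssim e^{-(s-s^*)/2}|X^\infty(s^*)|\qquad(s\ge s^*).
\]
\item[(ii)] If a real solution satisfies $\int_1^\infty s^{-N}|X|<\infty$, and $\alpha(\infty)=0$ for some $J>N+\nu$, then it is a multiple of $X^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the variable $u=\int k\,ds$, the system is $dX/du=(B(0)+O(\theta+\epsilon))X$. The eigenvalues of $B(0)$ are $\pm1$ and $\pm i$, and $-1$ has the eigenvector $(1,-1,1,-1)$. The Lyapunov--Perron contraction with weight $e^{u/2}$ (see \cite{Co}) gives a line of solutions that are $O(e^{-u/2})$ and stay close in direction to this eigenvector. If $k$ is frozen at a base value of $b$, the matrix is affine in $(\kappa^2,b)$, so the fixed point is analytic. This proves (i).

For (ii), the inequality $|X'|\lesssim k|X|$ gives $|X|\lesssim s^{N'}$ with $N'=N+\nu$. Fix a large $S$ and subtract a multiple of $X^\infty$, so that the coordinate of $X(S)$ belonging to the eigenvalue $-1$ is zero. Put $\mathcal N=\sup_{s\ge S}s^{-N'}|X(s)|$. We claim that all four coordinates are at most $o(1)s^{N'}\mathcal N$ on $[S,\infty)$, as $S\to\infty$. For $\pm i$, integrate \eqref{alpha} from infinity and use $\lv\to\lv_0(0)$. For $+1$ and $-1$, use variation of constants from infinity and from $S$, respectively. Thus $\mathcal N\le o(1)\mathcal N$, so $\mathcal N=0$.
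\end{proof}

\begin{lemma}\label{bessel}
Let $b=0$ and $0\le\kappa<1$, and let $J$ be large. There is a basis $W^{(1)},W^{(2)}$ of the real regular solutions, with $W^{(1)}_3=W^{(1)}_4=0$, whose limiting amplitudes are non-zero and satisfy
\[
\alpha^{(2)}(\infty)/\alpha^{(1)}(\infty)\in e^{-i\pi(p+1)/2}\,\mathbb R .
\]
Hence, if $p$ is not an odd integer, no non-zero real regular solution has $\alpha(\infty)=0$.
\end{lemma}

\begin{proof}
For $b=0$, system \eqref{W} reads
\[
W_2''+\Big(1-\frac{\nu(\nu+1)}{s^2}\Big)W_2=s^pW_3,\qquad W_3''+\Big(\kappa^2-\frac{\nu(\nu-1)}{s^2}\Big)W_3=0 .
\]
Take $W_2^{(1)}=\sqrt sJ_{\mp d/2}(s)$, with the upper sign if $p<1$. This Bessel function is $s^{e_1}$ times an even entire function, where $e_1=-\nu$ if $p<1$ and $e_1=\nu+1$ otherwise.

Next let $e=\max\{\nu,1-\nu\}$, and take $W_3^{(2)}=s^eu(s^2)$ with $u$ entire and $u(0)=1$. Its power series shows that $u>0$ on the negative axis. Let $W_2^{(2)}$ be the particular solution that is $s^{e_2}$ times an even entire function, where $e_2=p+e+2$. Both solutions are regular.

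Continue them to the quadrant $\operatorname{Re}s\ge0\ge\operatorname{Im}s$, $|s|\ge1$. For some $N$ we have $|(W_3,W_4)|\lesssim|s|^Ne^{\kappa|\operatorname{Im}s|}$, since these are Bessel functions, or powers if $\kappa=0$. Gronwall's inequality along rays then gives $|X|\lesssim|s|^{N'}e^{|\operatorname{Im}s|}$. Since $\theta=1$, the function $\Theta-is$ has a finite limit at infinity. Therefore $|\alpha'|\lesssim|s|^{N'-J-1}$, and $\alpha$ has the same limit along all rays of the quadrant.

We compute this limit on $s=-i\tau$, where $W_2^{(j)}=(-i)^{e_j}u_j(\tau)$. In terms of modified Bessel functions, $u_1=\sqrt\tau I_{\mp d/2}(\tau)$. With $\mathcal I=\sqrt\tau I_{d/2}$, $\mathcal K=\sqrt\tau K_{d/2}$ and $\varrho=\tau^{p+e}u(-\tau^2)>0$, variation of constants gives
\[
u_2=\mathcal I\int_0^\tau\mathcal K\varrho-\mathcal K\int_0^\tau\mathcal I\varrho .
\]
As $\kappa<1$, the integral $\int_0^\infty\mathcal K\varrho$ is finite, and it is positive. So $e^{-\tau}X^{(j)}\to\gamma_j(-i)^{e_j}(1,i,0,0)$ with $\gamma_j>0$. The ratio of the amplitudes is thus a positive multiple of $(-i)^{e_2-e_1}$. Finally, $e_2-e_1$ equals $p+3$ if $p<1$, and $p+1$ otherwise.
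\end{proof}

\begin{lemma}\label{compact}
Assume that $p$ is not an odd integer. Let $W_n$ be real regular solutions of \eqref{W} with $\kappa_n\le\kappa_0<1$, $R_n\ge r_0$ and $|W_n(1)|=1$, each decaying faster than every power. Suppose that, for some $N$,
\[
\|\Gamma_n\|_{L^2(0,1)}+\int_1^\infty k_n^{1/2}|\hat G_n|\to0,\qquad\sup_n\int_1^\infty s^{-N}|(W_{n,3},W_{n,4})|^2<\infty .
\]
Then every limit point $(\kappa,b)$ of $(\kappa_n,b_n)$ has $\kappa,b>0$ and admits a bound state.
\end{lemma}

\begin{proof}
Note that $b_n\le\kappa_n^2r_0^{-2p}$. By \eqref{first}, the integrals $\int_1^\infty s^{-N_1}|X_n|$ are bounded for some $N_1$. By Lemma \ref{tip}, a subsequence converges locally uniformly on $[1,\infty)$ to a regular homogeneous solution $W$ with $|W(1)|=1$. Fatou's lemma gives $\int_1^\infty s^{-N_1}|X|<\infty$.

Choose $J$ large. Since $\alpha_n(\infty)=0$, \eqref{alpha} gives $|\alpha_n(S)|\lesssim S^{-1}+o(1)$ for each $S$. So the limit has $\alpha(\infty)=0$. Lemma \ref{bessel} excludes $b=0$, and hence also $\kappa=0$. By Lemma \ref{decay}(ii), the limit is a bound state.
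\end{proof}

\subsection{The exceptional ratios}
A bound state with parameter $g$ can be used for every small $h$. Define $L$ and $\sigma$ from $g$ and $h$ by \eqref{scale}, and cut the state off on $[L/2,L]$. Since $L\asymp h^{-1/d}$ and $\sigma=L/(dh)$, we obtain elements of $\D_0$ with
\begin{equation}\label{bs}
\|F\|=O(h^N)\|U\|\qquad\text{for every }N .
\end{equation}
By Proposition \ref{virial}(i), every bound state therefore has $\kappa R>r_0$.

\begin{proposition}\label{finite}
If $p$ is not an odd integer, then $\Sigma_\mu\cap(0,\kappa_0]$ is finite for every $\kappa_0<1$.
\end{proposition}

\begin{proof}
Let $\mathcal Z$ be the set of pairs $(\kappa,g)\in(0,1)\times(0,\infty)$ that admit a bound state.

\emph{Step 1: $\mathcal Z\cap\{\kappa\le\kappa_0\}$ is compact.} By Lemma \ref{compact}, it suffices to verify its integral bound for bound states with $|W(1)|=1$, uniformly in $\kappa$. On $[1,s_0]$, the inequality $\kappa R>r_0$ shows that $c$, $\kappa s$ and $bs^{2p+2}=(\kappa sc)^2$ are bounded by constants depending only on $\mu$. Put
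\[
V=\big(W_1,\ W_2-s^pW_3,\ s^pW_3,\ s^{p+1}W_4\big).
\]
By \eqref{W}, $V'=(V_2,-V_1,0,0)+O(|V|/s)$. So $|W|\le Cs^N$ on $[1,s_0]$, and $|Y(s_0)|\le Cs_0^{N+1}$. Lemma \ref{side}(ii) now gives $\int_{s_0}^\infty s^{-p-2N-4}|Y|^2\le C$, as required.

\emph{Step 2: $\mathcal Z$ lies locally on an analytic graph.} Put
\[
[Y,\tilde Y]:=y_1\tilde z_1-z_1\tilde y_1+\kappa^{-1}(y_2\tilde z_2-z_2\tilde y_2).
\]
For homogeneous solutions with parameters $g$ and $\tilde g$,
\begin{equation}\label{wr}
[Y,\tilde Y]'=(\tilde g-g)s^p(y_2\tilde z_1+z_1\tilde y_2).
\end{equation}
By Lemma \ref{tip}, the regular solutions form a Lagrangian plane for this symplectic form.

Near a point of $\mathcal Z$, choose an analytic basis $Y^1,Y^2$ of that plane. We may assume that $Y^1=Y^\infty=:Y$ at the given point, where $Y^\infty$ is the decaying solution of Lemma \ref{decay}. Locally, $\mathcal Z$ is the common zero set of the analytic functions $\Delta_j=[Y^j,Y^\infty](1)$, $j=1,2$. Integrating \eqref{wr} over $(0,1)$ and over $(1,\infty)$ gives $\partial_g\Delta_1=-2\int_0^\infty s^pz_1y_2$ at the given point. By \eqref{H},
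\[
(sH)'=|Y|^2-2d\,cz_1y_2,
\]
and $sH$ vanishes at both ends. Hence $\partial_g\Delta_1=-\|Y\|^2/(dg)\ne0$. So $\Delta_1=0$ is an analytic graph over $\kappa$. On it, $\Delta_2$ either vanishes identically or has an isolated zero.

\emph{Step 3.} Project the non-isolated points of $\mathcal Z$ to the $\kappa$-axis. The image is open in $(0,1)$ by Step 2. By Step 1 it is closed and omits all small $\kappa$. It is therefore empty. So $\mathcal Z\cap\{\kappa\le\kappa_0\}$ is compact and discrete, hence finite.
\end{proof}

\subsection{Trapped waves}

\begin{proposition}\label{quasi}
Let $N=p$, or let $N\ge p$ be arbitrary if $p$ is an odd integer. There is $C_1$ with the following property. For every large $R_1$, there are $R\in[R_1,C_1R_1]$ and a regular solution $Y\ne0$ of \eqref{Y} such that
\[
Y=0\ \text{ for }s\ge C_1R,\qquad\|G\|\lesssim R^{-N-1}\|Y\| .
\]
\end{proposition}

\begin{proof}
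We glue a regular solution to the decaying one. Throughout, $J$ is large and fixed, and $R\to\infty$.

\emph{Step 1: the regular solution.} Continue the basis of Lemma \ref{bessel} to small $b>0$ by Lemma \ref{tip}. Consider a regular homogeneous solution with $|W(1)|\lesssim1$. By Lemma \ref{side}(i) and \eqref{first}, it satisfies $|Y|\lesssim1$ and $|X|\lesssim s^{N_1}$ on $[1,s_2]$. So \eqref{alpha} gives
\begin{equation}\label{tail}
|\alpha(s)|\lesssim1,\qquad|\alpha(s)-\alpha(s')|\lesssim s^{N_1-J}\qquad(1\le s\le s'\le s_2).
\end{equation}
We claim that there is a bounded continuous real function $\zeta(R)$, convergent as $R\to\infty$, such that $W^R:=W^{(2)}-\zeta(R)W^{(1)}$ satisfies
\begin{equation}\label{small}
g\,|\alpha^R(s_1)|\lesssim R^{-N}.
\end{equation}
If $p$ is not odd, then $N=p$ and $\zeta=0$ will do.

Let $p$ be odd. Solving \eqref{W} by power series shows that, for every regular solution, $s^{-\nu}W_1$ and $s^{-\nu}W_3$ are even entire functions, while $s^{-\nu}W_2$ and $s^{-\nu}W_4$ are odd. Put $r=\sqrt R$ and $\mathcal P=\operatorname{diag}(1,-1,1,-1)$. Continuation through the lower half-plane gives
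\[
X(-r)=-e^{-i\pi\nu}\mathcal PX(r).
\]
Since $\mathcal PB\mathcal P=-B$ and $\mathcal PD\mathcal P=D$, uniqueness in \eqref{rec} gives $\lv_j\mathcal P=(-1)^j\bar\lv_j$. As $\theta$ is even in $s$ and $\epsilon$ is odd, every real regular solution satisfies
\[
\alpha(-r)=\gamma\,\overline{\alpha(r)},
\]
with a number $\gamma$ that does not depend on the solution.

On the half-annulus $1\le|s|\le r$, $\operatorname{Im}s\le0$, we have $|bs^{2p}|\le1/R\le|s|^{-2}$. There the $\lv_j$ are holomorphic, $\Theta=is+O(1)$, and $X'=(B(1)+O(1/|s|))X$. The matrix $B(1)$ has the distinct eigenvalues $\pm i,\pm i\kappa$. So Gronwall's inequality along rays gives $|X|\lesssim|s|^{N_2}e^{|\operatorname{Im}s|}$, with $N_2$ independent of $J$. Integrating $\alpha'$ along the semicircle, we find $\alpha(-r)=\alpha(r)+O(r^{N_2-J})$. Thus
\[
\alpha^{(j)}(r)=\gamma\,\overline{\alpha^{(j)}(r)}+O(R^{-N}),\quad j=1,2,
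\qquad\text{and so}\qquad
\operatorname{Im}\big(\alpha^{(2)}\overline{\alpha^{(1)}}\big)(r)=O(R^{-N}).
\]
By \eqref{tail}, the numbers $\alpha^{(j)}(r)$ converge to the non-zero limits of Lemma \ref{bessel}. So $\zeta=\operatorname{Re}(\alpha^{(2)}/\alpha^{(1)})(r)$ gives $\alpha^R(r)=O(R^{-N})$. Then \eqref{tail} gives \eqref{small}.

\emph{Step 2: the second pair of components does not vanish.} Define $s^*$ by $c(s^*)=c^*$, where $c^*\ge2$ is fixed so large that Lemma \ref{decay}(i) applies at $s^*$. Recall that $\lv_0$ begins with a multiple of $(i\xi,1)$, and that $\lv=\lv_0+O(1/s)$. So there is a fixed $S$ such that every real solution satisfies
\begin{equation}\label{slave}
|(y_1,z_1)|\lesssim|(y_2,z_2)|+g|\alpha|\qquad\text{on }[S,s^*].
\end{equation}
Let $Y^R$ correspond to $W^R$. By Lemma \ref{side}(i), $|Y^R|\asymp1$ on $[1,s_2]$. On $[1,S]$ its first two components are $O(g)$. With \eqref{tail} and \eqref{slave}, this gives $|(y_2^R,z_2^R)|\asymp1$ on $[1,s_2]$.

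For the decaying solution, we have $\alpha^\infty(\infty)=0$ and $|X|\lesssim|Y|/g$. So \eqref{alpha}, the Cauchy--Schwarz inequality and Lemma \ref{side}(ii) give
\begin{equation}\label{ainf}
g|\alpha^\infty(s)|\lesssim R^{(p+1)/2-J}|Y^\infty(s)|\le R^{-N}|Y^\infty(s)|\qquad\text{on }[s_1,s^*].
\end{equation}
By \eqref{slave}, $|Y^\infty|\lesssim|(y_2^\infty,z_2^\infty)|$ on this interval.

\emph{Step 3: choice of $R$.} Write $(y_2,z_2)=\varrho(\sin\varphi,\cos\varphi)$, for $Y^R$ on $[1,s_1]$ and for $Y^\infty$ on $[s_1,s^*]$. Then
\[
\varphi'=\kappa+\frac ps\sin\varphi\cos\varphi-\kappa c\,\frac{z_1}{\varrho}\sin\varphi .
\]
By Step 2, $|\varphi'|\lesssim1$. We have $\varphi'=\kappa$ when $\varphi\in\pi\mathbb Z$, so $\varphi$ never decreases by more than $\pi$. Moreover, $\varphi'\ge\kappa/2$ on $[S',\delta R]$ for some fixed $S'$ and $\delta>0$.

Choose $\varphi^R(1)$ continuous and convergent as $R\to\infty$. By Lemma \ref{decay}(i), we can fix the sign of $Y^\infty$ so that $\varphi^\infty(s^*)\in(\pi/2,\pi)$. Then $\varphi^R(s_1)-\varphi^\infty(s_1)$ is continuous in $R$ and lies between two positive multiples of $R$. Hence it belongs to $\pi\mathbb Z$ for some $R\in[R_1,C_1R_1]$. Fix this $R$, and normalize $Y^\infty$ so that its last two components agree with those of $Y^R$ at $s_1$.

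\emph{Step 4: gluing.} We have $|Y^\infty(s_1)|\asymp1$. Apply \eqref{slave} to $Y^R-Y^\infty$ at $s_1$, and use \eqref{small}, \eqref{ainf} and Lemma \ref{side}(i). This gives $|Y^R-Y^\infty|\lesssim R^{-N}$ on $[s_1,s_2]$. By Lemmas \ref{side}(ii) and \ref{decay}(i), $Y^\infty$ is exponentially small in $R$ on $[2s^*,3s^*]$.

Pass from $Y^R$ to $Y^\infty$ with a cut-off on $[s_1,s_2]$, and from $Y^\infty$ to $0$ with a cut-off on $[2s^*,3s^*]$. Both cut-offs have derivatives $O(1/R)$. The result satisfies $\|G\|\lesssim R^{-N-1/2}$ and $\|Y\|\gtrsim R^{1/2}$. It remains to enlarge $C_1$ so that $3s^*\le C_1R$.
\end{proof}

\section{Observability}\label{obs}

We call $(\mu,\kappa)$ \emph{resonant} if $\mu=2-1/n$ for an integer $n\ge1$, or if $\kappa\in\Sigma_\mu$.

\begin{theorem}\label{M}
For all $0<\mu<2$ and $0<\kappa<1$, we have $\tau_h\lesssim M_h\le e^{C/h}$. If $(\mu,\kappa)$ is not resonant, then $M_h\asymp\tau_h$. If it is resonant, then $M_h\gtrsim h^{-N}$ for every $N$.
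\end{theorem}

\begin{proof}
\emph{Lower bounds.} Take $\sigma=0$ and $U=(\chi,0,-h\chi',0)$, with a fixed $\chi\in C_c^\infty(0,1)$. Then $\A U=(0,0,0,-\kappa^{-2}a\chi'')$, so $M_h\gtrsim1$.

For small $h$, apply Proposition \ref{quasi} with $R_1=d/(hC_1^{d+1})$. By \eqref{scale}, $L/R=(d/hR)^{1/d}\ge C_1$. So $Y$ comes from an element of $\D_0$, with $R\asymp L\asymp h^{-1}$ and $\sigma\asymp h^{-2}$. Therefore
\[
M_h\ge\frac{\|Y\|}{\sigma\|G\|}\gtrsim h^{1-N},
\]
with $N=p$ in general, and with any $N$ if $p$ is odd. For $\kappa\in\Sigma_\mu$ we use \eqref{bs}.

\emph{Upper bounds.} Let $U\in\D_0$. If $\sigma=0$ or $R\le r_0$, Proposition \ref{virial}(i) applies. If $c(L)\le\frac12$, Lemma \ref{side}(i) with $s'=L$ and Lemma \ref{tip} give $\|Y\|\lesssim L\|G\|\lesssim\sigma\|G\|$.

It remains to treat $R>r_0$ and $c(L)>\frac12$. Since $c(L)=d/(hL)$ and $d^2\sigma=L^2c(L)$, in this case
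\begin{equation}\label{range}
1\lesssim R\lesssim L\lesssim\sqrt\sigma\lesssim h^{-1},\qquad\int_0^Lk\,ds\lesssim\sqrt\sigma .
\end{equation}
Gronwall's inequality for \eqref{X}, starting from $X(L)=0$, gives $|Y(1)|\le e^{C/h}\|G\|$. With Proposition \ref{apriori}, this proves $M_h\le e^{C/h}$.

Now let $(\mu,\kappa)$ be non-resonant, and suppose that $M_h/\tau_h$ is unbounded. Then there is a sequence of real solutions, in the range \eqref{range}, with $\tau_h\sigma\|G\|=o(\|Y\|)$. Proposition \ref{apriori} gives $\|Y\|\lesssim\sqrt R|Y(1)|\lesssim\sqrt R|W(1)|$. Normalize $|W(1)|=1$, so that
\[
\|Y\|\lesssim\sqrt R,\qquad\|G\|=o\big(\sqrt R/(\tau_h\sigma)\big).
\]
By the Cauchy--Schwarz inequality and \eqref{range},
\[
\|\Gamma\|_{L^2(0,1)}+\int_1^\infty k^{1/2}|\hat G|\lesssim R^p\sigma^{1/4}\|G\|=o\big(\sigma^{(p-1)/2}/\tau_h\big)=o(1).
\]
The last step uses $1\lesssim\sqrt\sigma\lesssim1/h$. Lemma \ref{side}(i) gives $|Y|\lesssim1+\sqrt R\|G\|\lesssim1$ on $[1,s_2]$. Together with $\|Y\|^2\lesssim R$, this shows that $\int_1^\infty s^{-2}|Y|^2$ is bounded. Lemma \ref{compact} now gives $\kappa\in\Sigma_\mu$, a contradiction.
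\end{proof}

\begin{proposition}\label{obsineq}
Let $T=2\pi M_h$. Every $V\in C^1([0,T];\HH)\cap C([0,T];\D_1)$ satisfies
\[
\|V(0)\|\le9\sqrt{M_h}\,\|V_t-\A V\|_{L^2(0,T;\HH)}+C(h)\,\|V(\cdot,1)\|_{L^2(0,T)} .
\]
\end{proposition}

\begin{proof}
Given $U\in\D_1$ and $\sigma\in\mathbb R$, solve $(\A-i\sigma)\tilde U=0$ on $[\frac12,1]$ with $\tilde U(1)=U(1)$. The terms containing $\sigma$ cancel in the $x$-derivative of the energy density. So $|\tilde U|\le C(h)|U(1)|$, uniformly in $\sigma$. Subtracting a cut-off of $\tilde U$ from $U$ gives an element of $\D_0$, and hence
\[
\|U\|\le M_h\|(\A-i\sigma)U\|+C(h)|U(1)| .
\]
Apply this to the Fourier transform in time of $\chi V$, where $\chi=\sin(\pi t/T)$ on $[0,T]$ and $\chi=0$ elsewhere. With $F=V_t-\A V$ and $L^2$ norms in time, Plancherel's theorem gives
\[
\|\chi V\|\le M_h\|\chi'V\|+M_h\|F\|+C(h)\|V(\cdot,1)\| .
\]
By skew-adjointness, $\big|\|V(t)\|-\|V(0)\|\big|\le\sqrt T\|F\|$. Also $\|\chi\|=\sqrt{T/2}$ and $M_h\|\chi'\|=\frac12\|\chi\|$. The claim follows, since $3\sqrt{2\pi}+2/\sqrt\pi<9$.
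\end{proof}

\section{Controllability}\label{ctrl}

\begin{proposition}\label{dual}
We have $\mathcal C_h(T)\ge\max\{M_h/2,\ M_h^2/T\}$ for all $T>0$, and $\mathcal C_h(T)\le81M_h$ for $T\ge2\pi M_h$.
\end{proposition}

\begin{proof}
Let $M<M_h$. Choose $\sigma$ and $V_0\in\D_0$ with $\|V_0\|=1$ and $\|(\A-i\sigma)V_0\|\le1/M$. Let $U$ be any controlled solution with $U(0)=V_0$ and $U(T)=0$, and put $\phi(t)=\langle U(t),e^{i\sigma t}V_0\rangle$. The controls drop out of \eqref{transp}, so
\begin{equation}\label{phi}
\phi(0)=1,\qquad|\phi|\le\|U\|,\qquad|\phi'|\le\|U\|/M .
\end{equation}
Since $\phi(T)=0$, we have both $1\le2\int_0^T|\phi\phi'|$ and $1\le T\int_0^T|\phi'|^2$. These give the two lower bounds.

For the upper bound it suffices to take $T=2\pi M_h$. Fix $U_0\in\HH$. By Proposition \ref{obsineq} and the Hahn--Banach theorem, there are $\tilde U\in L^2(0,T;\HH)$ and $f_1,f_2\in L^2(0,T)$ such that $\|\tilde U\|_{L^2}\le9\sqrt{M_h}\|U_0\|$ and, for all $V$,
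\[
-\langle U_0,V(0)\rangle=\int_0^T\langle\tilde U,V_t-\A V\rangle\,dt+\int_0^T\big(f_1\bar v_V+h^{-1}f_2\bar\omega_V\big)(t,1)\,dt .
\]
Let $U$ solve \eqref{sys} with these controls and $U(0)=U_0$. Comparison with \eqref{transp} gives
\[
\langle U(T),V(T)\rangle=\int_0^T\langle U-\tilde U,V_t-\A V\rangle\,dt .
\]
Homogeneous solutions $V$ give $U(T)=0$, and general $V$ then give $U=\tilde U$.
\end{proof}

Combining Theorem \ref{M} with Propositions \ref{finite} and \ref{dual}, we obtain the main result.

\begin{theorem}\label{main}
Let $0<\mu<2$, $0<\kappa<1$ and $\tau_h=\max\{1,h^{-2(\mu-1)/(2-\mu)}\}$. There is $C=C(\mu,\kappa)$ such that the following hold for all $0<h\le1$.
\begin{enumerate}
\item[(i)] System \eqref{sys} is exactly controllable in $\HH$ in some finite time, and
\[
\mathcal C_h(T)\ge C^{-1}\big(\tau_h+\tau_h^2/T\big)\qquad\text{for all }T>0 .
\]
\item[(ii)] Suppose that $\mu\notin\{2-1/n:n\ge1\}$. Then $\Sigma_\mu\cap(0,\kappa_0]$ is finite for every $\kappa_0<1$. If $\kappa\notin\Sigma_\mu$, then
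\[
C^{-1}\tau_h\le\mathcal C_h(T)\le C\tau_h\qquad\text{for all }T\ge C\tau_h .
\]
\item[(iii)] If $\mu=2-1/n$ or $\kappa\in\Sigma_\mu$, then for every $N$ there is $C_N$ such that $\mathcal C_h(T)\ge C_N^{-1}h^{-N}$ for all $T>0$.
\end{enumerate}
In particular, there is a time $T$ with $\sup_{0<h\le1}\mathcal C_h(T)<\infty$ if and only if $\mu<1$ and $\kappa\notin\Sigma_\mu$.
\end{theorem}

\section{Stabilizability}\label{stab}

The lower bounds do not depend on how the end $x=1$ is actuated. Call $U\in C([0,\infty);\HH)$ a \emph{motion} of the beam if
\[
\frac d{dt}\langle U,V\rangle=-\langle U,\A V\rangle\qquad\text{for all }V\in\D_0 .
\]
This imposes the equations and the conditions at $x=0$, but nothing at $x=1$. It includes finite-energy solutions with Dirichlet or Robin controls, with the feedback of \cite{LWZ}, and with any dynamic or nonlinear boundary feedback.

\begin{theorem}
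Let $0<\mu<2$, $0<\kappa<1$ and $0<h\le1$. Suppose that every initial state in $\HH$ admits a motion with $E(t)\le Ke^{-\gamma t}E(0)$, where $K,\gamma>0$ may depend on $h$. Then $K/\gamma\ge M_h/2$. Hence $K/\gamma\gtrsim\tau_h$, and $K/\gamma\gtrsim h^{-N}$ for every $N$ in the resonant case. In particular, for $1\le\mu<2$, no feedback acting at $x=1$ stabilizes the beam exponentially with constants independent of $h$.
\end{theorem}

\begin{proof}
The inequalities \eqref{phi} hold for every motion starting at $V_0$, and $\phi(t)\to0$. So
\[
\frac M2\le\int_0^\infty\|U\|^2dt\le\frac K\gamma\qquad\text{for every }M<M_h .
\]
The remaining assertions follow from Theorem \ref{M}.
\end{proof}

\begin{remark}\rm
We do not know whether $\Sigma_\mu$ is empty for $\mu<1$. For $\mu>1$ and $T\ll\tau_h$, we have proved only a lower bound on the cost. The thin limit with different exponents in shear and bending also remains open.
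\end{remark}

\end{document}
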